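# A threshold of 4 for approximating noncommutative set cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cover of $n$ points by $K$ subsets is an assignment of subsets to $K$ variables. In *noncommutative set cover* each variable becomes a projective measurement on a finite dimensional space. In every state, and for every point, the expected number of outcomes that contain the point must be at least one. In dimension one this is set cover, whose approximation threshold is $\ln n$. We prove that when the dimension is unrestricted the threshold is exactly 4. Linear programming estimates the optimum within a ratio of 4, and for every $\epsilon>0$, estimating it within $4-\epsilon$ is undecidable. In dimension $d=o(\ln n)$ the threshold is $(1+o(1))(\ln n)/d$, unless $P=NP$.

We also consider a two prover proof system for set cover, with a consistency test. The least cover size that entangled provers can claim with certainty is approximable within $O(\sqrt{\ln n})$ in polynomial time, and is undecidable to approximate within $4-\epsilon$. For noncommutative max $k$-cover we place the threshold between $0.72$ and $0.75$.

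## 1 Introduction

Let $U$ be a set of $n\ge 2$ points and $\mathcal F$ a collection of subsets of $U$. Write $\tau$ for the least number of subsets that cover $U$. Write $\tau^*$ for the fractional cover number, the minimum of $\sum_S y_S$ over $y\ge0$ with $\sum_{S\ni x}y_S\ge1$ for all $x$. Then $\tau^*\le\tau\le(1+\ln n)\tau^*$. Feige [11] proved that, under a standard complexity assumption, no efficient algorithm improves on the leading term $\ln n$. His proof treats a cover as a strategy in a multi-prover proof system, and relies on all answers of the provers having values at the same time. The answers of quantum provers are outcomes of measurements that need not commute. We ask what becomes of the threshold when the members of a cover are allowed the same freedom.

A *measurement* in dimension $d$ is a family $(P_S)_{S\in\mathcal F}$ of orthogonal projections on $\mathbb C^d$ that sum to $I$. For a point $x$, the projection $P(x)=\sum_{S\ni x}P_S$ is the event that the outcome contains $x$. We write $A\succeq B$ if $A-B$ is positive semidefinite.

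**Definition 1** *A* noncommutative cover *of size $K$ consists of measurements $P_1,\dots,P_K$ in a common finite dimension such that*
$$Y_x:=\sum_{i=1}^K P_i(x)\succeq I\qquad\text{for every }x\in U.$$
*The least such $K$ is denoted by $\tau_{\rm nc}$.*

This is the integer program for set cover, with projections in place of 0/1 variables. If the measurements commute, a common eigenvector selects an ordinary cover. Taking normalized traces always gives a fractional cover. Hence $\tau^*\le\tau_{\rm nc}\le\tau$. (All covering numbers are infinite if some point lies in no subset.)

An algorithm *approximates* a minimum within $\rho\geq 1$ if it outputs a number between the minimum and $\rho$ times the minimum. For a maximum the same convention is used with $\rho\le1$. The algorithm is not required to output a solution.

Our main result is that $\tau_{\rm nc}\le4\tau^*$ on every instance, and that no algorithm, whatever its running time, approximates $\tau_{\rm nc}$ within $4-\epsilon$ (Theorems 6 and 11). Thus at ratio 4 the problem passes directly from polynomial time to undecidability. Restricting the dimension to $d=o(\ln n)$ gives the threshold $(1+o(1))(\ln n)/d$ unless $P=NP$, so Feige's threshold is the case $d=1$ (Proposition 16).

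The same methods apply to entangled provers. Suppose that two provers claim that $K$ subsets suffice. The verifier runs one of two tests, chosen at random.

- **Point test.** The first prover receives a point $x$ and answers with an index $i\in[K]$. The second receives an index $j\in[K]$ and answers with a subset $S$. The verifier rejects if $i=j$ and $x\notin S$.
- **Consistency test.** Both provers receive the same index, and must answer with the same subset.

Classical provers can always win if and only if $K\ge\tau$. Let $\tau_{\rm ent}$ be the least $K$ for which provers sharing a finite dimensional entangled state can always win. We prove that $\tau_{\rm nc}\le\tau_{\rm ent}\le O(\sqrt{\ln n})\,\tau^*$, and that approximating $\tau_{\rm ent}$ within $4-\epsilon$ is undecidable (Theorem 15). For max $k$-cover we use the point test with a maximally entangled state and projective measurements for the second prover. The ratio $1-1/e$ then improves to $64/(9\pi^2)\simeq0.7205$, and any constant ratio above $3/4$ is undecidable (Proposition 12 and Theorem 13). For these last two problems we do not determine the exact threshold.

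### 1.1 Related work

The logarithmic upper bound for set cover is due to Johnson [15] and Lovász [17]. Logarithmic hardness was proved by Lund and Yannakakis [19], the tight constant by Feige [11], and NP-hardness with the tight constant by Dinur and Steurer [9]. The problem studied here differs from quantum hypergraph covering [28], in which the objects being selected are matrices but the decision variables are scalars.

Noncommutative constraint satisfaction problems were studied by Culf, Mousavi and Spirig [8], who used free probability to obtain a $0.864$ approximation for Max-3-Cut. On the hardness side, our starting point is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [14]. It has been used to show undecidability for smooth label cover [7] and for tilted XOR games [4]. Mousavi and Spirig [22] report a tight result of O'Donnell and Yuen for 3XOR, and prove one for Max-Cut under a quantum unique games conjecture. In those two results the threshold is the same as the classical one. Our threshold needs no conjecture, and differs from the classical one even in order of magnitude.

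The point test is equivalent to a communication task. A sender who knows $x$ transmits one of $K$ messages, and the receiver must name a subset that contains $x$. Such tasks were studied by Cubitt, Leung, Matthews and Winter [6] and by Frenkel and Weiner [12]. Tavakoli [26] showed that three messages with entanglement can outperform any fixed number of messages without it. We know of no earlier bound, valid for all instances, that improves on the classical $O(\tau^*\ln n)$ messages. For channel simulation with error, Oufkir, Fawzi and Berta [23] obtained a guarantee of $1-1/e$ relative to the linear program. The constant $64/(9\pi^2)$ is familiar from Montanaro's work on distinguishing random states [21].

### 1.2 Overview

Sample $\lambda\tau^*$ subsets from an optimal fractional cover. The number of them that contain a given point is roughly Poisson with mean $\lambda$, and is zero with probability about $e^{-\lambda}$. This is why $\lambda\simeq\ln n$ is needed classically. Now perform each sampling step in an independent random basis. The spectrum of $Y_x$ then approaches the free Poisson, or Marchenko–Pastur, law [20, 27]. For $\lambda>1$ its least value is $(\sqrt\lambda-1)^2$, which reaches 1 at $\lambda=4$. Section 3 turns this into a proof.

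For hardness we use Feige's architecture: $k$ provers, and a partition system for each choice of the verifier. His analysis counts the subsets that meet each partition system. That cannot work here, since free measurements do cover with a constant overhead. We must show that no other choice of noncommuting measurements does better than the free one.

We do this by examining the resolvent $G=(Y_x-sI)^{-1}$. We add one more prover to the $k$ existing ones and compute the effect in two ways. The result is an approximate inequality
$$1+sg\le\frac{\lambda g}{1+g},$$
where $g$ is the average normalized trace of $G$. With equality this is the Marchenko–Pastur equation. The main error term measures how often two provers agree, and so it is small on false inputs. Taking $s$ close to 1 gives $\lambda\ge4-\epsilon$, and taking $s=-1/2$ gives the result for max $k$-cover. Rank one updates of resolvents are a standard tool [20, 1], and the bound is in the spirit of the Alon–Boppana type bounds of [25]. What is new is that the soundness of a proof system takes the place of independence.

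Section 2 describes the proof system, Section 3 the algorithm, and Section 4 the reduction. Sections 5, 6 and 7 treat max $k$-cover, entangled provers and bounded dimension.

Throughout, $\operatorname{tr}$ is the *normalized* trace, so $\operatorname{tr}I=1$, and $\|A\|_2^2=\operatorname{tr}A^*A$. A POVM is a family of positive semidefinite matrices that sum to $I$.

## 2 A multi-prover proof system

### 2.1 The underlying undecidable problem

A *projection game* has a finite distribution, with rational probabilities, on pairs $(q,r)$ of a left and a right question. It has finite label sets $\Sigma$ and $\Lambda$, and a map $\pi_{qr}:\Sigma\to\Lambda$ for each pair in the support. Call the game *perfect* if, in some finite dimension, there are projective measurements $(A_{q,a})_{a\in\Sigma}$ and $(B_{r,z})_{z\in\Lambda}$ with
$$\sum_{a:\,\pi_{qr}(a)=z}A_{q,a}=B_{r,z}\tag{1}$$
for all $z$ and all $(q,r)$ in the support. Call it *$\delta$-sound* if for all POVMs $(A_{q,a})_a$ and $(B_{r,z})_z$, in every finite dimension,
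$$\mathbb E_{(q,r)}\sum_a\operatorname{tr}\big(A_{q,a}B_{r,\pi_{qr}(a)}\big)\le\delta .$$

**Theorem 1** ([14, 10]; see also [22]) *For every $\delta>0$ there is a computable map from Turing machines to projection games such that the game is perfect if the machine halts, and is $\delta$-sound otherwise.*

In the halting case [14] provides a finite dimensional strategy of value 1 that survives oracularization. Oracularization gives a projection game, and the parallel repetition theorem of [10] lowers its entangled value to $\delta$ in the other case. The expectation above is the value of a strategy that uses a maximally entangled state.

### 2.2 Making the game regular

Call a game *$\delta$-regular* if its left question is uniformly distributed, and every function $f$ from left questions to a Hilbert space satisfies
$$\mathbb E_r\big\|\mathbb E[f(q)\mid r]-\mathbb Ef\big\|^2\le\delta\,\mathbb E\|f(q)\|^2.\tag{2}$$

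**Proposition 2** *The games in Theorem 1 can be taken to be $\delta$-regular.*

**Proof:** First replace each left question by a number of copies proportional to its probability, and let the verifier use a random copy. This makes the left question uniform.

Next we use a simple form of fortification (compare [2]). Let $t=\lceil1/\delta\rceil$. The new left question is a tuple $(q^1,\dots,q^t)$ of independent left questions, and its label is a tuple of labels. The new right question is $(l,r)$, where $l\in[t]$ is uniform and $r$ is drawn conditionally on $q^l$. The constraint applies $\pi_{q^lr}$ to the $l$th label.

Tensor powers show that a perfect game remains perfect. Given POVMs for the new game, fix $l$ and the other $t-1$ questions, ignore the other labels, and average over copies. This yields POVMs for the original game. The new value is an average of the values so obtained, so soundness is preserved.

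Finally, the $t$ functions $\mathbb E[f\mid q^l]-\mathbb Ef$ are projections of $f$ on mutually orthogonal subspaces. Their squared norms therefore sum to at most $\mathbb E\|f\|^2$. Conditioning the $l$th one on $r$ does not increase its norm, and averaging over $l$ gives (2). $\Box$

### 2.3 The $k$-prover proof system

The verifier draws $r$, and then draws $q_1,\dots,q_k$ independently from the distribution of $q$ given $r$. Prover $j$ receives $q_j$, and its answer $a$ is interpreted as the label $\pi_{q_jr}(a)$. Feige's weak acceptance predicate asks that some two provers give the same label. The property that we need is the following matrix form of the statement that this rarely happens.

**Lemma 3** *Let the game be $\delta$-sound. Let $A_{q,a}\succeq0$ satisfy $\sum_aA_{q,a}\preceq TI$ for all $q$, and put*
$$\bar A_{r,z}=\mathbb E\Big[\sum_{a:\,\pi_{qr}(a)=z}A_{q,a}\ \Big|\ r\Big].$$
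*Then $\mathbb E_r\sum_z\operatorname{tr}\bar A_{r,z}^2\le\delta T^2$.*

**Proof:** The left side equals $\mathbb E_{(q,r)}\sum_a\operatorname{tr}(A_{q,a}\bar A_{r,\pi_{qr}(a)})$. Each of the families $(A_{q,a}/T)_a$ and $(\bar A_{r,z}/T)_z$ sums to at most $I$. Completing them to POVMs can only increase their value. $\Box$

## 3 Construction of noncommutative covers

Fix $K$ and $0<p<1$. Consider the Hilbert space with an orthonormal basis $(e_w)$ indexed by the finite words over $[K]$ in which consecutive letters differ. Let $e$ be the vector of the empty word. For each $i$, the basis splits into pairs $(e_w,e_{iw})$, where $w$ does not begin with $i$. Let $\mathbf P_i$ be the projection on the closed span of the vectors $\sqrt p\,e_w+\sqrt{1-p}\,e_{iw}$, and let $\mathbf Y=\sum_i\mathbf P_i$. This is the standard model of $K$ free projections of trace $p$ [27].

**Theorem 4** (Voiculescu; Collins and Male [5]) *Let $p$ be rational, and let $Y$ be the sum of $K$ independent uniformly random projections of rank $pd$ on $\mathbb C^d$. As $d\to\infty$ with $pd$ an integer, for every polynomial $f$,*
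$$\operatorname{tr}f(Y)\to\langle e,f(\mathbf Y)e\rangle\quad\text{and}\quad\|f(Y)\|\to\|f(\mathbf Y)\|$$
*in probability.*

The next estimate is of a familiar kind in free probability (compare [16]).

**Lemma 5** *If $b>0$, $0\le a<p$ and $a(1+b-a)\le pb$, then $\mathbf Y\succeq(Ka-b)I+b\,ee^*$.*

**Proof:** Let $R_i$ project on the words that begin with $i$. On each pair $(e_w,e_{iw})$, the operator $\mathbf P_i-aI+bR_i$ is the matrix
$$\begin{pmatrix}p-a&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&1-p-a+b\end{pmatrix}.$$
Its first entry is positive and its determinant is $pb-a(1+b-a)\ge0$. Hence $\mathbf P_i\succeq aI-bR_i$. Sum over $i$, using $\sum_iR_i=I-ee^*$. $\Box$

**Theorem 6** *For every instance, $\tau_{\rm nc}\le4\tau^*$. Hence $\tau_{\rm nc}$ can be approximated within a ratio of 4 in polynomial time.*

**Proof:** If $\tau^*=1$ then one subset covers $U$, so assume $1<\tau^*<\infty$. Let $y$ be a rational optimal fractional cover, let $p=1/\tau^*$, and let $K=\lfloor4/p\rfloor$. For $d$ sufficiently divisible there is a diagonal measurement $(D_S)$ with $\operatorname{tr}D_S=py_S$. Take independent Haar random unitaries $U_1,\dots,U_K$ and put $P_{i,S}=U_iD_SU_i^*$.

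Fix $x$. Since $\operatorname{tr}D(x)\ge p$, the projection $D(x)$ dominates a projection of trace exactly $p$. So $Y_x\succeq Y$, where $Y$ is distributed as in Theorem 4. Apply Lemma 5 with $b=1$ and $a=1-\sqrt{1-p}$, for which $a(2-a)=p$. We have
$$\frac2a=\frac{2(1+\sqrt{1-p})}{p}<\frac4p-1<K.$$
Therefore $\mathbf Y\succeq(Ka-1)I$ with $Ka-1>1$. By Theorem 4 with $f(t)=K-t$, the probability that $Y\succeq I$ tends to 1. For large $d$ this holds for all $n$ points together. The algorithm outputs $4\tau^*$. $\Box$

## 4 The reduction to set cover

Fix $k$ and let $\delta=k^{-5}$. Take a $\delta$-regular game, and let $Q$ be its number of left questions. With each choice of the verifier we associate the partition system $[k]^\Lambda$ that Feige used for max $k$-cover. Thus a point is a tuple
$$x=(r,q_1,\dots,q_k,h),\qquad h:\Lambda\to[k].$$
Points are duplicated so that, for a uniformly random point, $(r,q_1,\dots,q_k)$ is distributed as in Section 2.3 and $h$ is uniform and independent of it.

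There is a subset $S_{q,a}$ for every left question $q$ and every $a\in\Sigma$. It contains $x$ if there is a $j$ with $q_j=q$ and $h(\pi_{qr}(a))=j$. Such a $j$ is unique when it exists.

Given measurements $P_1,\dots,P_K$, let $N_{q,a}$ be the sum of the $K$ projections assigned to $S_{q,a}$. Let $N_q=\sum_aN_{q,a}$ and $\lambda=K/Q$. Since every measurement sums to $I$,
$$\mathbb E_qN_q=\lambda I.\tag{3}$$
For the point $x$ above,
$$Y_x=\sum_{j=1}^kW(q_j,j),\qquad\text{where}\quad W(q,j)=\sum_{a:\,h(\pi_{qr}(a))=j}N_{q,a}.\tag{4}$$

**Lemma 7** *If the game is perfect, there are $Q$ measurements with $Y_x=I$ for every $x$.*

**Proof:** Use one measurement for each $q$, which assigns $A_{q,a}$ to $S_{q,a}$. By (1), $W(q_j,j)=\sum_{z:\,h(z)=j}B_{r,z}$. These matrices sum to $I$. $\Box$

**Lemma 8** *Suppose that the game is $\delta$-sound. Consider any $K=\lambda Q$ measurements with $\lambda\le4$. Let $s\le1$ and $0<\eta\le1$ be such that $Y_x-sI\succeq\eta I$ for all $x$, and put $g=\mathbb E_x\operatorname{tr}(Y_x-sI)^{-1}$. Then*
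$$1+sg\le\frac{\lambda g}{1+g}+\frac{34}{\eta^2\sqrt k}.$$

**Proof:** Choose a random point $x$ and write $Y=Y_x$, $H=Y-sI$ and $G=H^{-1}$. The hypotheses give
$$\|G\|\le1/\eta,\qquad Y\preceq(2/\eta)H,\qquad GYG\preceq(2/\eta^2)I.\tag{5}$$
Draw one more question $q_0$ from the distribution of $q$ given $r$, independently of the rest of $x$. Put $W_j=W(q_j,j)$ and $W'_j=W(q_0,j)$. Then $\sum_jW_j=Y$ and $\sum_jW'_j=N_{q_0}$.

For each $j$, exchanging $q_0$ with $q_j$ preserves the joint distribution. It exchanges $W_j$ with $W_j'$ and leaves $H+W_j'$ unchanged. Hence
$$\Phi:=\mathbb E\sum_j\operatorname{tr}\big(W_j(H+W_j')^{-1}\big)=\mathbb E\sum_j\operatorname{tr}\big(W'_j(H+W_j')^{-1}\big).\tag{6}$$
We bound the first expression from below and the second from above.

The matrices $N_q$ may have large norm, so we first truncate them. Let $T=k^2$, and note that $\delta T^2=1/k$. Let $\Pi_q$ be the spectral projection of $N_q$ for eigenvalues at most $T$. Put $A_{q,a}=\Pi_qN_{q,a}\Pi_q$ and $A_q=\sum_aA_{q,a}$. Then $A_q\preceq TI$ and $A_q\preceq N_q$. Let $\bar A_r=\mathbb E[A_q\mid r]$ and $\bar A=\mathbb E A_q$. By (3) and (2),
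$$0\preceq\bar A\preceq\lambda I,\qquad\mathbb E_r\|\bar A_r-\bar A\|_2^2\le1/k.\tag{7}$$

Write $\Pi=\Pi_{q_0}$ and $V_j=\Pi W_j'\Pi$, so that $\sum_jV_j=A_{q_0}$. Markov's inequality and (3) give $\mathbb E\operatorname{tr}(I-\Pi)\le4/k^2$. Let
$$\Delta_j=(H+W_j')^{-1}-(H+V_j)^{-1}.$$
The rank of $\Delta_j$ equals that of $W_j'-V_j$, which is at most twice the rank of $I-\Pi$. Both inverses lie between $0$ and $G$, so $-G\preceq\Delta_j\preceq G$. If $0\preceq X\preceq cH$, it follows that $\|X^{1/2}\Delta_jX^{1/2}\|\le c$, and hence
$$|\operatorname{tr}(X\Delta_j)|\le2c\operatorname{tr}(I-\Pi).\tag{8}$$

**Proposition 9** $\displaystyle\Phi\ge1+sg-\frac{25}{\eta^2\sqrt k}$.

**Proof:** Apply (8) with $X=W_j$ and $c=2/\eta$, and then use $(H+V_j)^{-1}\succeq G-GV_jG$. This gives
$$\Phi\ge\mathbb E\operatorname{tr}(YG)-\mathbb E\sum_j\operatorname{tr}(GW_jG\,V_j)-\frac{16}{\eta k}.$$
The first term is $1+sg$.

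In the second term only $V_j$ depends on $q_0$. Its average over $q_0$ is $\bar V_j=\sum_{z:\,h(z)=j}\bar A_{r,z}$, in the notation of Lemma 3. Two distinct labels have the same image under $h$ with probability $1/k$. So by Lemma 3 and (7),
$$\mathbb E\sum_j\operatorname{tr}\bar V_j^2\le\mathbb E\sum_z\operatorname{tr}\bar A_{r,z}^2+\frac1k\,\mathbb E\operatorname{tr}\bar A_r^2\le\frac1k+\frac{\lambda^2+1/k}{k}\le\frac{18}k .$$
The matrices $GW_jG$ are positive semidefinite and sum to $GYG$. Hence, by (5),
$$\sum_j\operatorname{tr}(GW_jG)^2\le\operatorname{tr}(GYG)^2\le4/\eta^4.$$
By Cauchy–Schwarz, the second term is at most $2\sqrt{18}/(\eta^2\sqrt k)<9/(\eta^2\sqrt k)$. $\Box$

**Proposition 10** $\displaystyle\Phi\le\frac{\lambda g}{1+g}+\frac{9}{\eta^2\sqrt k}$.

**Proof:** For every $X\succeq0$ we have $\operatorname{tr}(X(H+X)^{-1})=1-\operatorname{tr}(H(H+X)^{-1})$. So the second expression in (6), together with (8) for $X=H$, gives
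$$\Phi\le\mathbb E\sum_j\operatorname{tr}\big(V_j(H+V_j)^{-1}\big)+\frac8k.$$

Let $d$ be the dimension. Since $W_j'$ is a sum of projections, it is a sum of exactly $d\operatorname{tr}W_j'$ matrices $uu^*$ with $\|u\|=1$. Thus $V_j$ is a sum of the same number of matrices $vv^*$, with $v=\Pi u$. For each such $v$ put $\gamma=\langle v,Gv\rangle$. Since $V_j\succeq vv^*$,
$$\langle v,(H+V_j)^{-1}v\rangle\le\langle v,(H+vv^*)^{-1}v\rangle=\frac{\gamma}{1+\gamma}\le\frac{g^2+\gamma}{(1+g)^2}.$$
The last step bounds a concave function by its tangent at $g$. Summing over $v$ and $j$ and dividing by $d$,
$$\sum_j\operatorname{tr}\big(V_j(H+V_j)^{-1}\big)\le\frac{g^2\operatorname{tr}N_{q_0}+\operatorname{tr}(A_{q_0}G)}{(1+g)^2}.$$

Now $\mathbb E\operatorname{tr}N_{q_0}=\lambda$. Given $r$, the question $q_0$ is independent of $G$. So (5) and (7) give
$$\mathbb E\operatorname{tr}(A_{q_0}G)=\mathbb E\operatorname{tr}(\bar A_rG)\le\lambda g+\frac1{\eta\sqrt k}.$$
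Altogether $\Phi\le\lambda g/(1+g)+1/(\eta\sqrt k)+8/k$. $\Box$

Lemma 8 follows from Propositions 9 and 10. $\Box$

The threshold is now a short calculation.

**Theorem 11** *For every $0<\epsilon<3$ there is a computable map from Turing machines to set cover instances and integers $Q$, such that $\tau_{\rm nc}\le Q$ if the machine halts, and $\tau_{\rm nc}>(4-\epsilon)Q$ otherwise. Hence no algorithm approximates $\tau_{\rm nc}$ within $4-\epsilon$.*

**Proof:** Let $\eta=\epsilon/5$, and choose $k$ with $34/(\eta^2\sqrt k)\le\eta$. Apply the reduction to the game of Proposition 2. If the machine halts, use Lemma 7.

Otherwise consider a noncommutative cover of size $\lambda Q$ with $\lambda\le4$. Lemma 8 applies with $s=1-\eta$, and gives $s(1+g)\le\lambda g/(1+g)$. Therefore
$$\lambda\ge s\,\frac{(1+g)^2}{g}\ge4s>4-\epsilon.\qquad\Box$$

In particular, the supremum of $\tau_{\rm nc}/\tau^*$ over all instances is exactly 4.

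## 5 Max $k$-cover

We denote the budget by $K$, keeping $k$ for the number of provers. The noncommutative value is
$$\nu_{\rm nc}=\sup\sum_{x\in U}\sum_{i=1}^K\operatorname{tr}\big(M_{x,i}P_i(x)\big).$$
The supremum is over all finite dimensions, measurements $P_1,\dots,P_K$, and POVMs $(M_{x,i})_{i\in[K]}$, one for each $x$. The term for $x$ is the probability that the index named by the first prover leads to a subset containing $x$, when the provers share a maximally entangled state. In dimension one this is max $k$-cover.

Let $\nu^*$ be the maximum of $\sum_x\min(1,\sum_{S\ni x}y_S)$ over $y\ge0$ with $\sum_Sy_S=K$.

**Proposition 12** $\frac{64}{9\pi^2}\,\nu^*\le\nu_{\rm nc}\le\nu^*$.

**Proof:** For the upper bound take $y_S=\sum_i\operatorname{tr}P_{i,S}$. For the lower bound assume $K\ge2$, since the case $K=1$ is immediate. Use the random measurements of Theorem 6 with $\operatorname{tr}D_S=y_S/K$, for an optimal rational $y$.

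Fix $x$, and let $\lambda=\min(1,\sum_{S\ni x}y_S)$, which we may assume is positive. The $P_i(x)$ dominate independent random projections $P_i'$ of trace $p=\lambda/K$. Let $Y=\sum_iP'_i$. Use the pretty good measurement $Y^{-1/2}P'_iY^{-1/2}$, with inverses taken on the range of $Y$, and complete it to a POVM. By Cauchy–Schwarz the term for $x$ is at least
$$\sum_i\|P'_iY^{-1/2}P'_i\|_2^2\ge\frac{(\operatorname{tr}Y^{1/2})^2}{\lambda}.$$
By Theorem 4 and polynomial approximation, it remains to show that $\langle e,\mathbf Y^{1/2}e\rangle\ge8\lambda/(3\pi)$.

For $u>0$, let $b_\lambda>0$ solve $b-\lambda b/(1+b)=u$, and observe that $b_\lambda\le b_1$. Lemma 5 with $b=b_\lambda$ and $a=pb/(1+b)$ gives $\mathbf Y+uI\succeq b_\lambda ee^*$. Hence $\langle e,(\mathbf Y+uI)^{-1}e\rangle\le1/b_\lambda$, and
$$\langle e,\mathbf Y(\mathbf Y+uI)^{-1}e\rangle\ge1-\frac u{b_\lambda}=\frac\lambda{1+b_\lambda}\ge\frac\lambda{1+b_1}.$$
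Use $\sqrt t=\frac1\pi\int_0^\infty\frac t{t+u}\frac{du}{\sqrt u}$ and substitute $u=b_1^2/(1+b_1)$. This gives
$$\langle e,\mathbf Y^{1/2}e\rangle\ge\frac\lambda\pi\int_0^\infty\frac{2+b}{(1+b)^{5/2}}\,db=\frac{8\lambda}{3\pi}.\qquad\Box$$

**Theorem 13** *For every $0<\epsilon<1/4$ it is undecidable to distinguish instances with $\nu_{\rm nc}=n$ from instances with $\nu_{\rm nc}\le(3/4+\epsilon)n$.*

**Proof:** Use the reduction of Section 4 with budget $K=Q$. If the game is perfect, the projections $P_i(x)$ of Lemma 7 sum to $I$. Taking $M_{x,i}=P_i(x)$ gives the value $n$.

Suppose that the game is $\delta$-sound. The function $f(t)=\frac32-\frac34(t+\frac12)^{-1}$ is operator monotone on $[0,\infty)$, and it fixes 0 and 1. So $P_i(x)=f(P_i(x))\preceq f(Y_x)$ for every $i$, and the term for $x$ is at most $\operatorname{tr}f(Y_x)$. The total is at most $(\frac32-\frac34g)n$, where $g$ is as in Lemma 8 with $s=-\frac12$.

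That lemma, with $\lambda=1$ and $\eta=\frac12$, gives $1-g/2\le g/(1+g)+\beta$ for $\beta=136/\sqrt k$. If $g<1$ then $g/(1+g)<\frac12$, so in all cases $g\ge1-2\beta$. The total is therefore at most $(\frac34+\frac32\beta)n$. Take $k$ large. $\Box$

## 6 Entangled provers

We return to the proof system of Section 1. The following description of its perfect strategies uses a standard argument (see [24]).

**Lemma 14** *We have $\tau_{\rm ent}\le K$ if and only if there are measurements $P_1,\dots,P_K$ and, for each $x$, a POVM $(M_{x,i})_i$ with $M_{x,i}\preceq P_i(x)$ for all $i$.*

**Proof:** Given such matrices, let the provers share a maximally entangled state. The second prover measures $P_j$. The first measures the transpose of $M_x$ on a point, and the transpose of $P_j$ on an index. Both tests always accept.

Conversely, we may assume that the state is pure and has full Schmidt rank. Let $\rho$ be the reduced density matrix, in the Schmidt basis. Outcomes with operators $A^{\mathsf T}$ and $B$ have joint probability zero exactly when $A\rho^{1/2}B=0$. Let $A_{j,S}^{\mathsf T}$ and $P_{j,S}$ be the two provers' operators on index $j$. The consistency test gives
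$$A_{j,S}\,\rho^{1/2}=A_{j,S}\,\rho^{1/2}P_{j,S}=\rho^{1/2}P_{j,S}.$$
Hence $P_{j,S}^2=P_{j,S}$. Also $\rho^{1/2}P_{j,S}\rho^{-1/2}$ is Hermitian, so $P_{j,S}$ commutes with $\rho$.

Let $M_{x,i}^{\mathsf T}$ be the first prover's operators on the point $x$. The point test gives $M_{x,i}\rho^{1/2}(I-P_i(x))=0$, and so $M_{x,i}(I-P_i(x))=0$. As $0\preceq M_{x,i}\preceq I$, this means $M_{x,i}\preceq P_i(x)$. $\Box$

**Theorem 15** *For every instance, $\tau_{\rm nc}\le\tau_{\rm ent}\le O(\sqrt{\ln n})\,\tau^*$. Hence $\tau_{\rm ent}$ can be approximated within $O(\sqrt{\ln n})$ in polynomial time. For every $0<\epsilon<3$, no algorithm approximates it within $4-\epsilon$.*

**Proof:** Summing $M_{x,i}\preceq P_i(x)$ over $i$ shows that $\tau_{\rm nc}\le\tau_{\rm ent}$. The measurements of Lemma 7 satisfy Lemma 14 with $M_{x,i}=P_i(x)$. So the reduction of Theorem 11 proves the last assertion.

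For the upper bound let $d=\lceil\sqrt{\ln n}\,\rceil$ and $K=\lceil Cd\tau^*\rceil$, for a large constant $C$. Choose $K$ independent random orthonormal bases of $\mathbb C^d$. Label each basis vector independently by a subset, using $S$ with probability $y_S/\tau^*$ for an optimal fractional cover $y$. Let $P_{i,S}$ project on the span of the vectors of basis $i$ that are labeled $S$.

Fix $x$, and let $m_i$ be the rank of $P_i(x)$. The sum $m=\sum_im_i$ is binomial with mean at least $Cd^2$. By the Chernoff bound, $m\ge Cd^2/2$ except with probability $1/(4n)$. Given the labels, the range of $P_i(x)$ is a uniformly random subspace of dimension $m_i$. We may therefore regard it as the span of $m_i$ independent random unit vectors.

Suppose that $I$ is a nonnegative combination of the resulting $m$ matrices $vv^*$. Grouping the terms by $i$ then gives the POVM required in Lemma 14. We bound the probability that there is no such combination by an $\epsilon$-net argument, as in [13].

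If there is none, separation yields a Hermitian $Z$ with $\operatorname{tr}Z<0$ and $\langle v,Zv\rangle\ge0$ for all $m$ vectors. After adding a positive multiple of $I$, we have $\operatorname{tr}Z=0$, and all $m$ vectors miss the set $R_Z=\{v:\langle v,Zv\rangle\le0\}$.

The measure of $R_Z$ is $\Pr[\sum_l\zeta_lX_l\le0]$, where the $\zeta_l$ are the eigenvalues of $Z$ and the $X_l$ are independent standard exponential variables. The sum is log-concave with mean zero, so this probability is at least $1/e$ [18]. The sets $R_Z$ are homogeneous halfspaces in the $d^2$ real coordinates of $vv^*$, and so have VC dimension at most $d^2$. By the $\epsilon$-net theorem [3], $O(d^2+\ln n)$ random vectors meet all of them, except with probability $1/(4n)$. For large $C$, a union bound over $x$ completes the proof. $\Box$

The $O(\sqrt{\ln n})$ approximation remains valid without the consistency test. Indeed, if the point test always accepts, then $y_S=\sum_j\Pr[\text{the answer to }j\text{ is }S]$ is a fractional cover of size $K$. Our hardness proof does use that test.

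## 7 Refinements

Let $\tau_d$ be the least size of a noncommutative cover in dimension $d$, so that $\tau_1=\tau$.

**Proposition 16** *With $L=(\ln n)/d$, every instance satisfies*
$$\tau/d\le\tau_d\le\big(L+O(1+\sqrt L)\big)\tau^*.$$
*Hence, if $d=d(n)=o(\ln n)$ is efficiently computable, $\tau_d$ can be approximated within $(1+o(1))L$ in polynomial time. For every $\epsilon>0$ it is NP-hard to approximate within $(1-\epsilon)L$.*

**Proof:** A measurement has at most $d$ nonzero projections, and the subsets that receive a nonzero projection cover $U$. So $\tau/d\le\tau_d\le\tau$, and the hardness follows from that of set cover [9].

For the upper bound use $K=\lambda\tau^*$ labeled random bases, as in Theorem 15, with $\lambda\ge1$. Fix $x$. By discarding vectors at random, which only decreases $Y_x$, we may assume that each vector contributes to $Y_x$ with probability exactly $p=1/\tau^*$.

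For a unit vector $u$, the quantity $\langle u,P_i(x)u\rangle$ is distributed as $\sum_l\xi_lX_l/\sum_lX_l$. Here the $\xi_l$ are Bernoulli($p$) and the $X_l$ are standard exponential, all independent. The denominator has mean $d$ and is independent of the ratio. So Jensen's inequality gives, for $t>-1$,
$$\mathbb Ee^{-td\langle u,Y_xu\rangle}\le\big(\mathbb Ee^{-t\xi_1X_1}\big)^{Kd}\le e^{-\lambda dt/(1+t)}.$$

Taking $t=-1/2$ shows that $\Pr[\langle u,Y_xu\rangle\ge6\lambda]\le e^{-2\lambda d}$. A $\frac14$-net of the unit sphere then gives $\|Y_x\|\le12\lambda$, except with probability $9^{2d}e^{-2\lambda d}$.

Taking $t=\sqrt\lambda$ shows that $\Pr[\langle u,Y_xu\rangle\le2]\le e^{-(\lambda-3\sqrt\lambda)d}$. Apply this on a net of mesh $1/(24\lambda)$ and size at most $(49\lambda)^{2d}$. We obtain $Y_x\succeq I$, except with total probability $e^{-(\lambda-O(\sqrt\lambda))d}$. This is less than $1/n$ for some $\lambda=L+O(1+\sqrt L)$ for which $K$ is an integer. $\Box$

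Two gaps remain. The threshold for $\tau_{\rm ent}$ lies between 4 and $O(\sqrt{\ln n})$. The square root in Theorem 15 comes from a dimension count: the identity is not in the span of fewer than $d^2$ generic rank one matrices. Improving on it seems to require measurements with many linear relations among their projections, and we do not know whether suitable ones exist. For max $k$-cover, Lemma 8 shows that on false inputs no measurements do better than free ones as far as the trace of the resolvent is concerned. The bound $3/4$ loses in passing from the resolvent to the first prover's POVM. We leave open whether $64/(9\pi^2)$ is the true threshold.
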